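# Curve Searches Accelerate the Heavy-Ball Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic curve search (SCS) safeguards a momentum step by backtracking along a parabola tangent to the negative mini-batch gradient. Its existing guarantee is sublinear and needs a small initial stepsize, so that the momentum step itself is in general never tried. We prove that this safeguard is in fact an acceleration mechanism. Consider SCS with heavy-ball trial updates, unit initial stepsize and the monotone Armijo test. On every smooth convex objective satisfying the Polyak-Łojasiewicz condition with condition number $\kappa$, it reaches relative accuracy $\varepsilon$ in $O(\sqrt\kappa\,\log^2\!\kappa\,\log(1/\varepsilon))$ iterations. This is Nesterov's optimal complexity up to the factor $\log^2\kappa$, whereas no constant tuning accelerates the unsafeguarded heavy-ball method. The learning rate may exceed the stability threshold by any fixed factor and may depend on the current mini-batch. The result holds with high probability for batches of size $\tilde O(\kappa)$ under interpolation, or $\tilde O(\rho\sqrt\kappa)$ under maximal strong growth, and the individual losses need not be convex. With full batches and a Wolfe-type test, the factor $\log^2\kappa$ disappears.

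## 1 Introduction

We consider the finite-sum problem

$$\min_{x\in\mathbb R^n}\ f(x)=\frac1N\sum_{i=1}^N f_i(x), \tag{1}$$

which in learning applications is usually solved by combining mini-batch gradients with the momentum term of Polyak (1964). Stochastic line searches (Vaswani et al., 2019b; Galli et al., 2023) make large learning rates usable. They fit poorly with momentum, however, because a momentum direction can point uphill for the current mini-batch (Lapucci & Pucci, 2024).

Building on the deterministic method of Donnini et al. (2025), Anonymous (2026) addressed this difficulty with the stochastic curve search (SCS). The momentum step is tried first. If it fails an Armijo test, the method retreats along a parabola that bends towards the negative gradient. The experiments in that work show more stable and often faster training. The theory gives a sublinear rate for small initial stepsizes, and leaves both the unit stepsize and linear convergence open.

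Behind these two problems lies a more basic one. *Does the safeguarded method gain anything from momentum in the worst case?*

There are reasons to expect that it does not. The heavy-ball method is optimal on quadratics, but it can cycle on smooth strongly convex functions (Lessard et al., 2016), and no constant tuning accelerates it on this class (Goujaud et al., 2023). Predetermined schedules also miss Nesterov's rate on convex problems (Ma & Zhang, 2026); randomized schedules are studied by He & Zhang (2026). Even with exact line searches, classical nonlinear conjugate gradient methods can be as slow as steepest descent (Das Gupta et al., 2023). For the stochastic heavy-ball method, acceleration is known on quadratics with large batches (Bollapragada et al., 2022; Dang et al., 2024), and convergence with Armijo and Polyak stepsizes is analyzed by Zhang et al. (2026).

Accelerated methods that use searches do exist, but they are designed for that purpose. Some minimize exactly over chosen lines or subspaces (Nemirovski, 1982; Narkiss & Zibulevsky, 2005; Bubeck et al., 2015; Drori & Taylor, 2020; Nesterov et al., 2021; Kuruzov et al., 2026). Others switch to Nesterov steps when a progress test fails (Karimi & Vavasis, 2021).

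We show that monotone SCS is accelerated as it stands. It uses one gradient per iteration, computed at the current iterate, and ordinary backtracking from the unit stepsize. It needs no restarts, extrapolated gradients or exact minimization. To our knowledge, this is the first accelerated guarantee for the heavy-ball method under a plain Armijo safeguard that holds on all smooth strongly convex functions.

Each point of the parabola combines the gradient with the momentum buffer, as in Nesterov's method and in quasi-hyperbolic momentum (Ma & Yarats, 2019). This fact does not yield the result, since the search may accept pure heavy-ball steps and arbitrarily short steps in any order. Our proof rests on two other observations. First, a rejected trial point is a barrier that the following iterates cannot pass without meeting curvature. Second, because the curve is a parabola, this curvature removes enough momentum to compensate for the short steps. Once the momentum is controlled, we conclude by applying convexity to a sum of gradients, an idea that goes back to Nemirovski (1982).

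Section 2 collects the definitions. Section 3 describes the method and states the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2 Preliminaries

Each $f_i$ is $L$-smooth and possibly nonconvex. At iteration $k$, $f_k$ denotes the average of the sampled terms and $g_k=\nabla f_k(x^k)$. Thus $f$ and $f_k$ are $L$-smooth. We assume that $f$ is convex, with optimal value $f^\star$ and nonempty solution set $X^\star$.

**Definition 1.** *The function $f$ satisfies the Polyak-Łojasiewicz (PL) condition with constant $\mu>0$ if $2\mu(f(x)-f^\star)\le\|\nabla f(x)\|^2$ for all $x$. We set $\kappa=L/\mu$.*

**Definition 2.** *Problem (1) satisfies interpolation if every point of $X^\star$ minimizes every $f_i$. It satisfies maximal strong growth with constant $\rho\ge1$ if $\|\nabla f_i(x)\|^2\le\rho\|\nabla f(x)\|^2$ for all $i$ and $x$.*

Strong convexity implies the PL condition, but the latter allows multiple minimizers. Since $\mu$ can always be lowered, requiring $\kappa$ to exceed a constant loses no generality.

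We use two standard facts. For convex $L$-smooth $f$ (Nesterov, 2004, Theorem 2.1.5),

$$f(y)-f(x)-\nabla f(x)^\top(y-x)\ge\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2, \tag{2}$$

and hence $(\nabla f(y)-\nabla f(x))^\top(y-x)\ge\|\nabla f(y)-\nabla f(x)\|^2/L$. The PL condition implies quadratic growth (Karimi et al., 2016):

$$f(x)-f^\star\ge\tfrac\mu2\operatorname{dist}(x,X^\star)^2. \tag{3}$$

## 3 Curve searches with heavy-ball updates

Fix $\sigma,\delta,\beta\in(0,1)$ and $m_{-1}=0$. At iteration $k$, the method forms

$$m_k=\beta m_{k-1}+g_k,\qquad s_k=-\eta_km_k,\qquad \gamma_k(t)=x^k-t\tau_kg_k+t^2(s_k+\tau_kg_k). \tag{4}$$

It then sets $x^{k+1}=\gamma_k(t_k)$, where $t_k$ is the first of $1,\delta,\delta^2,\dots$ that satisfies

$$f_k(\gamma_k(t))\le f_k(x^k)-\sigma\tau_kt\|g_k\|^2. \tag{5}$$

If no trial succeeds, which requires $g_k=0$, we set $t_k=0$.

This is monotone SCS with the SGDM update of Anonymous (2026). Backtracking does not alter the buffer $m_k$. If $\eta_k$ is constant and all unit steps are accepted, the iteration is exactly the stochastic heavy-ball method.

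Writing $v_k=\beta m_{k-1}$, we have $v_{k+1}=\beta(v_k+g_k)$ and

$$\gamma_k(t)=x^k-p_k(t)g_k-q_k(t)v_k,\qquad p_k(t)=\tau_kt(1-t)+\eta_kt^2,\qquad q_k(t)=\eta_kt^2 .$$

### 3.1 Theoretical analysis

**Assumption 1.** *There is $\Lambda\ge1$ such that $L\tau_k$ and $L\eta_k$ lie in $[1/\Lambda,\Lambda]$ for all $k$.*

The constant $\Lambda$ is arbitrary. Within this range, $\tau_k$ and $\eta_k$ may depend on the current batch in any way, so clipped Polyak-type stepsizes are covered.

Let $E_k=L(f(x^k)-f^\star)+\|v_k\|^2$. We isolate the effect of sampling in the following condition.

**Assumption 2 (accuracy $\omega$ at iteration $k$).** *For all $z=x^k-pg_k-qv_k$ with $p,q\in[0,\Lambda/L]$,*

$$\|\nabla f_k(z)-\nabla f(z)\|^2\le\omega\left(\|\nabla f(x^k)\|^2+\|\nabla f(z)\|^2+\omega E_k\right).$$

**Remark 1.** Assumption 2 is trivial for full batches and does not require unbiasedness. Theorem 2 verifies it for random mini-batches.

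In the lemmas and proofs we rescale $f$ so that $L=1$. The symbols $C,c$, with or without subscripts, denote positive constants depending only on $\Lambda,\sigma,\delta$. We write

$$\theta=1-\beta,\quad \Delta_k=f(x^k)-f^\star,\quad G_k=\nabla f(x^k),\quad H_k=\|G_k\|^2,\quad e_k=G_k^\top v_k .$$

Thus $e_k>0$ means that the momentum points downhill. The curvature met by a trial step is measured by

$$w_k(t)=\frac{(\nabla f(\gamma_k(t))-G_k)^\top(\gamma_k(t)-x^k)}{q_k(t)}\ge0,\qquad w_k(0)=0 .$$

We omit the argument of $p_k,q_k,w_k$ when $t=t_k$.

The analysis has two parameters, an integer $M\ge0$ and a number $a$. Throughout the lemmas, Assumptions 1–2 hold and

$$a\ge A(M+1),\qquad \theta^2\le\omega\le\theta\le1/a, \tag{6}$$

where $A$ is a sufficiently large constant. The constants in the lemmas do not depend on $A$.

The first lemma uses the fact that $p_k(t)^2/q_k(t)$ stays bounded on a parabola, so its estimate is uniform in $t$.

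**Lemma 1.** *For $t\in[0,1]$, the vector $r=\nabla f(\gamma_k(t))-G_k$ satisfies*

$$\|r\|^2\le q_k(t)w_k(t),\qquad |r^\top v_k+w_k(t)|\le\Lambda^{3/2}\sqrt{w_k(t)}\,\|g_k\| .$$

*Proof.* See Appendix B. □

Next we record how one iteration changes the momentum, the slope and the objective.

**Lemma 2.** *For all $k$,*

$$(1+2\theta)\|v_{k+1}\|^2\le\|v_k\|^2+2e_k+C(H_k+\omega E_k), \tag{7}$$

$$|e_{k+1}-e_k+w_k|\le w_k/2+C(H_k+\omega E_k). \tag{8}$$

*Moreover, for a suitable $C_0$, the quantity $d_k=\Delta_k-\Delta_{k+1}+a^{-2}(H_k+w_k)+C_0a^2\omega E_k$ satisfies*

$$d_k\ge ct_kH_k,\qquad d_k\ge q_k(e_k-w_k). \tag{9}$$

*Proof.* See Appendix B. □

By (7), momentum builds up through the slopes $e_k$. When $t_k$ is not small, (9) charges this growth to the decrease of $f$. Short steps are the difficulty, because the curvature that caused the rejection may lie entirely beyond the accepted point. The next lemma shows that the rejected point still restricts later steps. Set

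$$b=\frac{\delta(1-\sigma)}{36\Lambda^2},\qquad Q=\frac{8\Lambda^2}{\delta^2}.$$

**Lemma 3.** *There is $C_1$ with the following property. Let $k\le j\le k+M$, $W=\sum_{l=k}^{j}(w_l+\omega E_l)$ and $Y=e_k+2aH_k$. If $t_k\le b/a$, $Y>C_1W$ and $aH_k\le4Y$, then*

$$t_k^2\ge\delta^2\omega\qquad\text{and}\qquad\sum_{l=k}^{j}t_l^2\le Q\,t_k^2 .$$

*Proof.* See Appendix B. □

As long as little curvature is met, Lemma 3 applies repeatedly. It forces the stepsizes to decay geometrically while bounding them from below, so this situation cannot last long.

**Lemma 4.** *Let $M>Q\log(1/(\delta^2\theta^2))$. If $t_k\le b/(a\sqrt Q)$, then*

$$e_k+aH_k\le C_2\sum_{l=k}^{k+M}(w_l+\omega E_l). \tag{10}$$

*Proof.* See Appendix B. □

We can now state the main result.

**Theorem 1.** *For all $\Lambda\ge1$ and $\sigma,\delta\in(0,1)$ there are constants $c_0,\kappa_0,C$ such that the following holds. Let $f$ be convex and satisfy the PL condition with $\kappa\ge\kappa_0$. Run (4)–(5) under Assumption 1 with $\beta=1-\kappa^{-1/2}$. If Assumption 2 holds for all $k<K$ with*

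$$\omega=\frac{c_0}{\sqrt\kappa\,\log^4\kappa},$$

*then*

$$f(x^K)-f^\star\le C\exp\left(-\frac{K}{C\sqrt\kappa\,\log^2\kappa}\right)\left(f(x^0)-f^\star\right). \tag{11}$$

*Proof.* See Appendix A. □

**Remark 2.** With full batches, $x^k-x^0$ lies in the span of the past gradients. Such methods need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ iterations as $\varepsilon\to0$ (Nesterov, 2004, Theorem 2.1.13), so (11) is optimal up to the factor $\log^2\kappa$. The search itself is cheap. By the descent lemma every $t\le c\min\{1,\|g_k\|/\|v_k\|\}$ satisfies (5), so an iteration with $g_k\ne0$ takes $O(1+\log(1+\|v_k\|/\|g_k\|))$ function evaluations.

**Remark 3.** The analysis of Anonymous (2026) assumes $\|s_k\|\le c_1\|g_k\|$ and $\tau_k\le c_1$, enforced by clipping if necessary. We do not clip, and this is essential. Clipping gives $\|x^{k+1}-x^k\|\le c_1\|g_k\|$. On $f(x)=\mu x^2/2$ with $c_1=O(1/L)$, halving the error then takes $\Omega(\kappa)$ iterations.

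### 3.2 Mini-batches and further consequences

**Theorem 2.** *Take $f$ and the parameters as in Theorem 1, and let each batch consist of $B$ independent uniform draws. Fix $K\ge1$ and $\alpha\in(0,1)$. There is a constant $C'$, depending only on $\Lambda,\sigma,\delta$, such that (11) holds at every iterate up to $K$ with probability at least $1-\alpha$ in each of the following cases:*

1. *maximal strong growth holds and $B\ge C'\rho\sqrt\kappa\,\log^4\!\kappa\,\log(\kappa K/\alpha)$;*
2. *interpolation holds and $B\ge C'\kappa\log^8\!\kappa\,\log(\kappa K/\alpha)$.*

*Proof.* See Appendix C. □

The same batch is used for the gradient and for the test, and neither bound depends on $n$ or $N$. For comparison, the batch size used by Dang et al. (2024) to accelerate the stochastic heavy-ball method on quadratics is of order $\kappa^2$ for large $N$.

The factor $\log^2\kappa$ in (11) arises only because backtracking can stop well short of the rejected point. A curvature test removes it.

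**Proposition 1.** *Let $f_k=f$ and $\sigma'\in(\sigma,1)$. In Theorem 1, replace backtracking by any $t_k\in(0,1]$ that satisfies (5) and, if $t_k<1$,*

$$\nabla f(\gamma_k(t_k))^\top\gamma_k'(t_k)\ge-\sigma'\tau_k\|g_k\|^2. \tag{12}$$

*Such a stepsize exists unless $x^k\in X^\star$. With constants depending also on $\sigma'$,*

$$f(x^K)-f^\star\le Ce^{-K/(C\sqrt\kappa)}\left(f(x^0)-f^\star\right).$$

*Proof.* See Appendix C. □

Finally, acceleration does not depend on the PL condition.

**Proposition 2.** *Let $f_k=f$ be convex, and suppose $\operatorname{dist}(x,X^\star)\le R$ whenever $f(x)\le f(x^0)$. For a suitable constant $\kappa_0$, put $\kappa=\max\{\kappa_0,10LR^2/\varepsilon\}$ and $\beta=1-\kappa^{-1/2}$. Under Assumption 1, the method (4)–(5) reaches $f(x^k)-f^\star\le\varepsilon$ within $C\sqrt\kappa\log^3\kappa$ iterations.*

*Proof.* See Appendix C. □

## 4 Conclusions

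A monotone Armijo search along a parabola gives the heavy-ball method a nearly optimal worst-case rate, which no constant tuning of that method has on its own. For convex objectives and the batch sizes of Theorem 2, this also settles the unit-stepsize and linear-convergence questions for SCS with heavy-ball updates.

The result has several limits.

- The momentum parameter uses an upper estimate of $\kappa$, and our constants are far from sharp.
- The proof does not cover non-monotone reference values.
- We do not claim that the batch sizes are minimal. A tuned Nesterov scheme without a search accelerates under strong growth with single samples (Vaswani et al., 2019a).
- Convexity of the average loss cannot simply be dropped, since the PL condition alone does not permit acceleration (Yue et al., 2023).

## A Proof of Theorem 1

With $L=1$ we have $\mu=\theta^2$. Take the smallest $M$ allowed by Lemma 4 and $a=A(M+1)$, so that $a=O(\log\kappa)$. We choose first $A$ large, then $c_0$ small, and then $\kappa_0$ large enough for (6) to hold.

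Since $x^K$ does not depend on later batches, we may continue the run with $f_k=f$ for $k\ge K$. Assumption 2 then holds for all $k$. For $k\ge K$, the sequence $\Delta_k$ is nonincreasing and $\|v_{k+1}\|\le\beta(\|v_k\|+\sqrt{2\Delta_K})$. Hence $E_k$ is bounded.

Put $u_k=x^{k+1}-x^k$. The estimates (18) in Appendix B give

$$\|u_k\|^2\le C(H_k+\|v_k\|^2+\omega E_k),\qquad w_k\le CE_k,$$

where the second uses $q_kw_k\le\|u_k\|^2\le Ct_k^2E_k$. Also $|e_k|\le E_k$.

Fix $s\ge0$, and let $\sum$ denote summation over $k\ge s$. We assume for now that $\sum E_k<\infty$ and justify this in Step 3.

**Step 1: bounding the momentum.** Summing (7) and (8) gives

$$\theta\sum\|v_k\|^2\le E_s+\sum e_k+C\sum(H_k+\omega E_k),\qquad \sum w_k\le CE_s+C\sum(H_k+\omega E_k). \tag{13}$$

If $t_k>b/(a\sqrt Q)$, then (9) gives $e_k+aH_k\le w_k+Ca^2d_k$. Otherwise (10) applies. All $d_k$ are nonnegative, and each index lies in at most $M+1$ of the windows in (10). Therefore

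$$\sum(e_k+aH_k)\le C(M+1)\sum(w_k+\omega E_k)+Ca^2\sum d_k .$$

Insert the definition of $d_k$ and the second inequality in (13):

$$\sum e_k+a\sum H_k\le C(M+1)\sum H_k+Ca^2E_s+Ca^4\omega\sum E_k .$$

Here $C$ is independent of $A$. For large $A$, the term $a\sum H_k$ absorbs the sums of $H_k$ on the right, both here and in (13). We obtain

$$\theta\sum\|v_k\|^2+\sum(H_k+w_k)\le Ca^2E_s+Ca^4\omega\sum E_k . \tag{14}$$

Since $d_k\ge0$, the definition of $d_k$ and (14) also give

$$\sup_{k\ge s}\Delta_k\le CE_s+Ca^2\omega\sum E_k . \tag{15}$$

**Step 2: bounding the objective.** Let $J=\lceil1/\theta\rceil$. Fix $i\ge s$, let $x^\star$ be the projection of $x^i$ onto $X^\star$, and write $\operatorname{av}$ for the average over $k=i,\dots,i+J-1$. By (3), for $i\le k\le i+J$,

$$\|x^k-x^\star\|\le JR_i,\qquad R_i=\sqrt{2\Delta_i}+\operatorname{av}\|u_k\| .$$

Convexity gives $\Delta_k\le G_k^\top(x^k-x^\star)$. We substitute

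$$G_k=(v_{k+1}-v_k)+\tfrac\theta\beta v_{k+1}+(G_k-g_k)$$

and sum the first term by parts:

$$\sum_{k=i}^{i+J-1}(v_{k+1}-v_k)^\top(x^k-x^\star)=v_{i+J}^\top(x^{i+J}-x^\star)-v_i^\top(x^i-x^\star)-\sum_{k=i}^{i+J-1}v_{k+1}^\top u_k .$$

Since $J\theta/\beta\le4$, this yields

$$\operatorname{av}\Delta_k\le R_iN_i+\operatorname{av}\big(\|v_{k+1}\|\|u_k\|\big),$$

$$N_i=\|v_i\|+\|v_{i+J}\|+\operatorname{av}\big(4\|v_{k+1}\|+J\|G_k-g_k\|\big).$$

We have $R_iN_i\le R_i^2/8+2N_i^2$ and $R_i^2\le4\Delta_i+2\operatorname{av}\|u_k\|^2$. Assumption 2 and $\omega\le\theta$ give $J^2\|G_k-g_k\|^2\le C(H_k+\omega E_k)/\theta$. Thus

$$\operatorname{av}\Delta_k\le\frac{\Delta_i}2+C\left(\|v_i\|^2+\|v_{i+J}\|^2+\operatorname{av}\Big(\|v_k\|^2+\|v_{k+1}\|^2+\frac{H_k+\omega E_k}\theta\Big)\right).$$

Sum over $i\ge s$. The left-hand sides add up to at least $\sum\Delta_k-J\sup_{k\ge s}\Delta_k$, so

$$\theta\sum\Delta_k\le C\Big(\sup_{k\ge s}\Delta_k+\theta\sum\|v_k\|^2+\sum H_k+\omega\sum E_k\Big). \tag{16}$$

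**Step 3: geometric decay.** Combining (14)–(16) gives

$$\theta\sum E_k\le Ca^2E_s+Ca^4\omega\sum E_k .$$

Choose $c_0$ so that $Ca^4\omega\le\theta/2$. Then, for an integer $T\le Ca^2/\theta$,

$$\sum_{k\ge s}E_k\le TE_s\qquad\text{for every }s\ge0. \tag{17}$$

To justify summability, repeat Steps 1–2 with all sums stopped at an index $I$. Each local inequality involves indices at most $M+J$ apart, and $E_k,H_k,w_k,|e_k|$ are bounded. The truncation therefore adds only terms bounded independently of $I$. The same absorption then bounds $\sum_{k=s}^IE_k$ independently of $I$, as required.

By (17), the tails $S_s=\sum_{k\ge s}E_k$ satisfy $S_{s+1}\le(1-1/T)S_s$. Hence $S_s\le Te^{-s/T}E_0$.

If $K\ge T$, some $s\in\{K-T+1,\dots,K\}$ has $E_s\le S_{K-T+1}/T\le e^{1-K/T}E_0$. If $K<T$, the same bound holds for $s=0$. Finally, (15) and (17) give $\Delta_K\le CE_s$. Since $E_0=\Delta_0$ and $T=O(\sqrt\kappa\log^2\kappa)$, this proves (11). □

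## B Proofs of the lemmas

Assumption 1 gives

$$t/\Lambda\le p_k(t)\le\Lambda t,\qquad t^2/\Lambda\le q_k(t)\le\Lambda t^2,\qquad p_k(t)^2\le\Lambda^3q_k(t).$$

Put $\nu_k^2=\omega(3H_k+\omega E_k)$, so that $\|g_k-G_k\|\le\nu_k$. We have $H_k\le2\Delta_k$, and $\omega$ is small by (6). Therefore

$$\|g_k\|^2\le3H_k+2\omega^2E_k\le CE_k,\qquad H_k\le3\|g_k\|^2+3\omega^2E_k,\qquad \nu_k\sqrt{E_k}\le H_k+2\omega E_k. \tag{18}$$

**Proof of Lemma 1.** The case $t=0$ is trivial. For $t>0$, the first inequality follows from (2). The definition of $w_k(t)$ can be rewritten as

$$r^\top v_k+w_k(t)=-\frac{p_k(t)}{q_k(t)}\,r^\top g_k .$$

The second inequality follows from the first and from $p_k(t)^2\le\Lambda^3q_k(t)$. □

We also need to compare changes in $f_k$ and $f$. Let $y=\gamma_k(t)$ and let $z$ lie on the segment $[x^k,y]$. By (2) and monotonicity of $\nabla f$,

$$\|\nabla f(z)-G_k\|^2\le(\nabla f(z)-G_k)^\top(z-x^k)\le q_k(t)w_k(t).$$

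Assumption 2 then bounds $\|\nabla f_k(z)-\nabla f(z)\|$ by $\nu_k+\sqrt{2\omega q_k(t)w_k(t)}$. Moreover, $\|y-x^k\|\le C(t\|g_k\|+t^2\|v_k\|)\le Ct\sqrt{E_k}$. Integrating along the segment gives

$$\big|(f_k-f)(y)-(f_k-f)(x^k)\big|+\nu_k\|y-x^k\|\le Ct\nu_k\|g_k\|+Ct^2\Big(\nu_k+\sqrt{\omega w_k(t)}\Big)\sqrt{E_k}. \tag{19}$$

**Proof of Lemma 2.** For (7), expand $\beta^{-2}\|v_{k+1}\|^2=\|v_k+g_k\|^2$. Then use $\beta^{-2}\ge1+2\theta$, $g_k^\top v_k\le e_k+\nu_k\sqrt{E_k}$ and (18).

For (8), write $e_{k+1}=\beta G_{k+1}^\top(v_k+g_k)=\beta(e_k-w_k+\xi)$. By Lemma 1 and (18),

$$|\xi|\le C\sqrt{w_k}\|g_k\|+\|G_k\|\|g_k\|\le w_k/4+C(H_k+\omega E_k).$$

It remains to note that $\theta w_k\le w_k/4$ and $\theta|e_k|\le H_k+\theta^2\|v_k\|^2\le H_k+\omega E_k$.

For (9), let $r_k=(\nu_k+\sqrt{\omega w_k})\sqrt{E_k}$. The Armijo condition, (18) and (19) give

$$\Delta_k-\Delta_{k+1}\ge\sigma\tau_kt_k\|g_k\|^2-Cr_k\ge ct_kH_k-Cr_k .$$

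Convexity gives

$$\Delta_k-\Delta_{k+1}\ge G_{k+1}^\top(x^k-x^{k+1})=p_kG_k^\top g_k+q_k(e_k-w_k)\ge q_k(e_k-w_k)-Cr_k .$$

By Young's inequality, $Cr_k\le a^{-2}(H_k+w_k)+C_0a^2\omega E_k$ for a suitable $C_0$. □

**Proof of Lemma 3.** If $t_k>0$, let $t=t_k/\delta$ be the last rejected trial. If $t_k=0$, let $t$ be any trial with $t\le b/(\delta a)$ and $t^2<\omega$. Write

$$y=\gamma_k(t),\qquad p=p_k(t),\qquad q=q_k(t),\qquad Z=w_k(t).$$

*Step 1: the rejection reveals curvature.* The choice of $b$ ensures that

$$\frac{p-\sigma\tau_kt}{q}\ge\frac{1-\sigma}{2\Lambda^2t}\ge18a .$$

Since $t$ violates (5),

$$\Psi:=\frac{f_k(y)-f_k(x^k)-g_k^\top(y-x^k)}q\ge18a\|g_k\|^2+g_k^\top v_k .$$

By (18) and $a\omega\le1$, we have $9a\|g_k\|^2+g_k^\top v_k\ge Y-11\omega E_k$. This is at least $Y/2$ when $C_1$ is large. Hence

$$\Psi\ge9a\|g_k\|^2+Y/2. \tag{20}$$

Smoothness of $f_k$ gives $\Psi\le\Lambda^3\|g_k\|^2+\Lambda t^2E_k$. For large $A$, it follows that $2\Lambda t^2E_k\ge Y>C_1\omega E_k$. Taking $C_1\ge2\Lambda$, we get $t^2\ge\omega$. This excludes $t_k=0$ and proves $t_k^2\ge\delta^2\omega$.

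By convexity, $f(y)-f(x^k)-G_k^\top(y-x^k)\le qZ$. Together with (19), this gives

$$\Psi\le Z+\frac{C\nu_k\|g_k\|}t+C\big(\nu_k+\sqrt{\omega Z}\big)\sqrt{E_k}\le2Z+C\big(\|g_k\|^2+\omega E_k\big).$$

The last inequality uses $t\ge\sqrt\omega$ and (18). Comparing with (20), for large $A$ and $C_1$ we obtain $Z\ge Y/8>0$. Consequently

$$W\le8Z/C_1\le Z,\qquad H_k\le32Z/a,\qquad q\le C/a^2. \tag{21}$$

*Step 2: the rejected point is a barrier.* Let $h=\nabla f(y)$ and define

$$D_l=f(x^l)-f(y)-h^\top(x^l-y),\qquad z_l=(G_l-h)^\top v_l,\qquad z_l'=(G_{l+1}-h)^\top v_l .$$

By (2), $D_l\ge\|G_l-h\|^2/2$. By convexity, $D_k\le qZ$. We prove by induction that $D_l\le2qZ$ for $k\le l\le j+1$.

Suppose this holds for the indices $k,\dots,l$, where $l\le j$. For each such index $i$, we have $\|G_i-h\|^2\le4qZ$ and $\|G_i-G_k\|^2\le16qZ$. By (18) and (21), it follows that $\|g_i\|^2\le CZ/a$. Lemma 1 then gives

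$$z_k\ge Z-C\sqrt Z\|g_k\|\ge\tfrac23Z,\qquad z_i'\ge z_i-2w_i-CZ/a .$$

For $i<l$ we also have

$$z_{i+1}=\beta\big(z_i'+(G_{i+1}-h)^\top g_i\big)\ge\beta\,(z_i'-CZ/a).$$

Multiplication by $\beta$ reduces a lower bound lying in $[0,Z]$ by at most $\theta Z\le Z/a$. Hence, for large $A$ and $C_1$,

$$z_l'\ge\tfrac23Z-2W-C(M+1)Z/a\ge Z/2 .$$

Convexity and $p_l^2\le\Lambda^3q_l$ now yield

$$\begin{aligned}D_{l+1}-D_l&\le(G_{l+1}-h)^\top(x^{l+1}-x^l)=-q_lz_l'-p_l(G_{l+1}-h)^\top g_l\\&\le-\frac{q_lZ}2+C\sqrt{\frac{q_lZD_{l+1}}a}\le-\frac{q_lZ}4+\frac CaD_{l+1}.\end{aligned} \tag{22}$$

The same inequality holds at the earlier indices. Thus $D_{l+1}\le(1-C/a)^{-(M+1)}qZ\le2qZ$, which closes the induction.

Summing (22) gives

$$\frac Z4\sum_{l=k}^jq_l\le qZ+\frac{C(M+1)}a\,2qZ\le2qZ .$$

Therefore $\sum_{l=k}^jq_l\le8q$, and so $\sum_{l=k}^jt_l^2\le8\Lambda^2t^2=Qt_k^2$. □

**Proof of Lemma 4.** Let $j=k+M$, let $W$ be the sum in (10), and suppose $e_k+aH_k>C_2W$, where $C_2\ge2C_1$ is large. Then $Y=e_k+2aH_k$ satisfies $Y>C_2W$ and $aH_k\le Y$. Lemma 3 gives

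$$\sum_{l=k}^jt_l^2\le(b/a)^2 .$$

In particular, $t_l\le b/a$ throughout the window.

We check that the other hypotheses of Lemma 3 persist too. By Lemma 1 and the Cauchy–Schwarz inequality, for $k\le l\le j$,

$$\|G_l-G_k\|^2\le\Big(\sum_{i=k}^jq_i\Big)\Big(\sum_{i=k}^jw_i\Big)\le CW/a^2 .$$

For large $C_2$, this implies $a|H_l-H_k|\le C\sqrt{YW}+CW\le Y/8$. Summing (8) then gives, for large $C_2$ and $A$,

$$|e_l-e_k|\le CW+C(M+1)Y/a\le Y/4 .$$

Hence $Y_l=e_l+2aH_l$ satisfies $Y_l\ge Y/2>C_1W$ and $aH_l\le9Y/8\le4Y_l$.

Lemma 3 thus applies to every pair $(l,j)$ in the window. Writing $T_l=\sum_{i=l}^jt_i^2$, it gives $T_l\le Qt_l^2$, so $T_{l+1}\le(1-1/Q)T_l$. It also gives $T_j=t_j^2\ge\delta^2\omega$. Since $T_k\le1$,

$$\delta^2\theta^2\le\delta^2\omega\le T_j\le e^{-M/Q},$$

which cont1radicts the choice of $M$. □

## C Proofs of the consequences

**Proof of Theorem 2.** We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If $X_1,\dots,X_B$ are i.i.d. centered vectors with $\|X_i\|\le U$ and $\mathbb E\|X_i\|^2\le V$, then with probability at least $1-2e^{-\lambda}$,

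$$\Big\|\frac1B\sum_iX_i\Big\|\le\sqrt{\frac{2V\lambda}B}+\frac{2U\lambda}B .$$

Condition on the history before batch $k$. If $E_k=0$, then $v_k=0$ and every $\nabla f_i(x^k)$ vanishes, so Assumption 2 holds. Otherwise consider

$$P=\{x^k-pG_k-qv_k:0\le p,q\le\Lambda\}.$$

This set is planar, does not depend on the new batch, and has diameter at most $C\sqrt{E_k}$. For a small constant $\zeta$, choose a $\zeta\omega\sqrt{E_k}$-net of $P$ that contains $x^k$ and has at most $C(\zeta\omega)^{-2}$ points.

At a net point $z$, apply the inequality to the vectors $\nabla f_i(z)-\nabla f(z)$.

- In case 1, take $V=\rho\|\nabla f(z)\|^2$ and $U=2\sqrt V$.
- In case 2, smoothness and interpolation give $\|\nabla f_i(z)\|^2\le2(f_i(z)-\min f_i)$ and $\|\nabla f_i(z)\|\le\operatorname{dist}(z,X^\star)$. On $P$ we have $f-f^\star\le CE_k$. By (3), we can take $V=CE_k$ and $U=C\sqrt{\kappa E_k}$.

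Let $\operatorname{err}(z)=\|\nabla f_k(z)-\nabla f(z)\|$ and take $\lambda=C\log(\kappa K/\alpha)$. For large $C'$, a union bound shows in both cases that, with probability at least $1-\alpha/K$, every net point satisfies

$$\operatorname{err}(z)\le\zeta\big(\sqrt\omega\|\nabla f(z)\|+\omega\sqrt{E_k}\big).$$

Every point $z$ in Assumption 2 lies within distance $\zeta\omega\sqrt{E_k}+\Lambda\operatorname{err}(x^k)$ of the net. Since $\operatorname{err}$ is 2-Lipschitz and $\nabla f$ is 1-Lipschitz,

$$\operatorname{err}(z)\le C\zeta\big(\sqrt\omega\|G_k\|+\sqrt\omega\|\nabla f(z)\|+\omega\sqrt{E_k}\big).$$

For small $\zeta$ this implies Assumption 2. A union bound over $k<K$ and Theorem 1 complete the proof. □

**Proof of Proposition 1.** If $t=1$ satisfies (5), it is admissible. Otherwise, $f(\gamma_k(t))+\sigma\tau_ktH_k$ has an interior minimizer on $[0,1]$, which satisfies (5) and (12). Once $x^k\in X^\star$, we set $t_k=0$.

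Take $M=0$, $a=A$ and $\omega=\theta^2$. Lemmas 1–2 use only (5), so they still hold. It remains to establish (10) for $t=t_k\le c/a$. This is trivial at a minimizer. Otherwise, (12) reads

$$p_k'(t)\,G_{k+1}^\top G_k+2\eta_kt\,G_{k+1}^\top v_k\le\sigma'\tau_kH_k .$$

Here $\tau_k(1-2t)\le p_k'(t)\le3\Lambda$, and Lemma 1 gives

$$G_{k+1}^\top G_k\ge H_k-Ct\sqrt{w_kH_k},\qquad G_{k+1}^\top v_k\ge e_k-2w_k-CH_k .$$

For $t\le(1-\sigma')/4$, division by $2\eta_kt$ yields $e_k+cH_k/t\le C(w_k+H_k)$. Thus $e_k+aH_k\le Cw_k$ whenever $t\le c/a$ with $c$ small enough.

Appendix A now applies with this threshold for short steps and with constant $a$. Its requirement $Ca^4\omega\le\theta/2$ holds for large $\kappa_0$, and it gives $T=O(\sqrt\kappa)$. □

**Proof of Proposition 2.** Assume $f^\star=0$. Define the convex nondecreasing function

$$\chi(r)=\begin{cases}0,&r\le\varepsilon/2,\\(r-\varepsilon/2)^2/\varepsilon,&\varepsilon/2\le r\le\varepsilon,\\r-3\varepsilon/4,&r\ge\varepsilon,\end{cases}$$

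and put $F=\chi\circ f$. The function $F$ is convex. It is $5L$-smooth, because $\|\nabla f\|^2\le2L\varepsilon$ wherever $\chi''(f)\ne0$.

Suppose $\varepsilon/2<f(x)\le f(x^0)$. Moving from $x$ towards its projection onto $X^\star$ and using convexity gives

$$\operatorname{dist}(x,\arg\min F)\le R\,\frac{f(x)-\varepsilon/2}{f(x)} .$$

Hence $F$ satisfies (3) on this level set with $\mu=\varepsilon/(2R^2)$. Appendix A uses the PL condition only through (3) at the iterates, and with full batches these remain in the initial level set. Thus (11) applies to $F$, with $5\Lambda$ in place of $\Lambda$. Since $F(x^0)\le LR^2/2$, the run on $F$ reaches $F\le\varepsilon/4$ within $C\sqrt\kappa\log^3\kappa$ iterations.

Finally, $F\ge f-3\varepsilon/4$ everywhere, and the two sides have equal values and gradients wherever $f\ge\varepsilon$. From such a point, every trial rejected for $f$ is rejected for $F$, and every trial accepted for $f$ with value above $\varepsilon$ is accepted for $F$. With the same $\tau_k$ and $\eta_k$, the two runs therefore coincide as long as $f(x^k)>\varepsilon$. Because $f>\varepsilon$ implies $F>\varepsilon/4$, the run on $f$ reaches $f\le\varepsilon$ within the stated number of iterations. □
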